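\documentclass{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[a4paper]{geometry}

\theoremstyle{plain}
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{remark}{Remark}
\newtheorem{theorem}{Theorem}[section]

\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bJ}{\mathbf{J}}
\newcommand{\bL}{\mathbf{L}}
\newcommand{\bN}{\mathbf{N}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\DeclareMathOperator{\cyc}{cyc}

\begin{document}

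\begin{center}
{\Large The frequency of inefficient eigenvectors\\ of pairwise comparison matrices}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
The principal eigenvector of a pairwise comparison matrix can be inefficient: another weight vector may approximate some comparisons better and none worse. We determine how often this happens, both for small inconsistency and for many items. Among the $n\times n$ matrices with consistency index at most $\delta$, the probability of inefficiency is asymptotic to $c_n\delta^{(n-2)/2}$ as $\delta\to0$. The constant is explicit, and it is the same for all sufficiently regular distributions. For independent, identically distributed errors of finite mean, the eigenvector is efficient with probability tending to one as $n\to\infty$, and no weaker moment condition is sufficient. The exact exponential rate is found for bounded errors; on Saaty's scale the base is about $0.558$. For log-normal errors the decay is slower than exponential. In this model we find the asymptotic value of the probability, and show that inefficiency is asymptotically equivalent to the presence of a single triad whose inconsistency exceeds an explicit threshold.

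\medskip
\noindent\textit{Keywords}: multiple criteria analysis, pairwise comparison matrix, Pareto optimality, Perron eigenvector, random matrix, large deviations
\end{abstract}

\section{Introduction}

\subsection{Pairwise comparison matrices and the eigenvector method}

In the Analytic Hierarchy Process \cite{Saaty}, the judgments on $n$ items are collected in a \emph{pairwise comparison matrix}, that is, a positive matrix $\bA=[a_{ij}]$ with $a_{ji}=1/a_{ij}$. The element $a_{ij}$ estimates the ratio of the weights of items $i$ and $j$. The \emph{eigenvector method} takes the weights from the positive solution of $\bA\bw=\lambda\bw$, where $\lambda$ is the Perron eigenvalue. Throughout the paper $n\ge4$, and $\bw$ is this eigenvector, normalized by
\[
w_1+\dots+w_n=n .
\]
One has $\lambda\ge n$, with equality exactly for the \emph{consistent} matrices $[w_i/w_j]$. Saaty's consistency index is $CI=(\lambda-n)/(n-1)$.

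\subsection{Efficiency of the principal eigenvector}

\begin{definition}
A positive vector $\bx$ is \emph{inefficient} if there is a positive vector $\by$ such that $|a_{ij}-y_i/y_j|\le|a_{ij}-x_i/x_j|$ for all $i,j$, with at least one strict inequality. Otherwise it is \emph{efficient}.
\end{definition}

\begin{theorem}[{Blanquero, Carrizosa and Conde \cite[Corollary 10]{BCC}}]\label{thm:BCC}
A positive vector $\bx$ is efficient if and only if the digraph on $\{1,\dots,n\}$ with an arc $i\to j$ whenever $i\ne j$ and $x_i/x_j\ge a_{ij}$ is strongly connected.
\end{theorem}

The same authors observed that the principal eigenvector can be inefficient, and Boz\'oki \cite{Bozoki} found such examples with arbitrarily small $CI$. Boz\'oki and F\"ul\"op \cite{BF} proved that the eigenvector is always weakly efficient, and gave linear programs that detect and repair inefficiency.

\begin{example}[\cite{BF}]\label{ex:BF}
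For
\[
\bA=\begin{pmatrix}1&1&4&9\\1&1&7&5\\1/4&1/7&1&4\\1/9&1/5&1/4&1\end{pmatrix}
\]
the ratios $w_1/w_2$, $w_1/w_3$, $w_1/w_4$ are $0.93$, $3.67$, $8.25$. Each is below the corresponding matrix element, so a small increase of $w_1$ improves all three.
\end{example}

The open questions in \cite[Section 6.2]{BF} include how often inefficiency occurs, and what condition is necessary and sufficient for it. Subsequent theory has concentrated on special classes. The eigenvector is efficient if $\bA$ differs from a consistent matrix in one or two comparisons \cite{AB,ABR}, in certain triples of comparisons \cite{FF}, or in one row and column \cite{FJ1}. For $n\ge5$ these classes have measure zero. Furtado and Johnson \cite{FJ1} also characterized the case $n=4$ and constructed many inefficient examples, and Fernandes \cite{Fernandes} studied the strong components of the digraph.

To our knowledge, the frequency has been studied only empirically, on survey data \cite{DM} and by simulation \cite{FJ2}; see the recent overview \cite[Section 7]{BC}. In one experiment of Furtado and Johnson \cite{FJ2} it falls from about $10\%$ at $n=4$ to about $0.1\%$ at $n=20$, and they observe that the probability of efficiency appears to approach one.

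\subsection{Random pairwise comparison matrices}

\begin{definition}
An \emph{error} is a positive random variable $\xi$ such that $\xi$ and $1/\xi$ have the same distribution and $\PP(\xi=1)<1$. Given positive true weights $v_1,\dots,v_n$, let $a_{ij}=(v_i/v_j)\xi_{ij}$ for $i<j$, where the $\xi_{ij}$ are independent copies of $\xi$. The probability that the principal eigenvector of $\bA$ is inefficient is denoted by $p_n$.
\end{definition}

A positive diagonal similarity changes neither $\lambda$ nor the digraph of the eigenvector. Hence $p_n$ does not depend on the true weights, and we take $v_i=1$. We write $\mu=\EE\xi$. Since $2\mu=\EE(\xi+1/\xi)$, we have $1<\mu\le\infty$.

Three errors are of particular interest. In Saaty's random matrices, $\xi$ is uniform on the scale $\{1/9,\dots,1/2,1,2,\dots,9\}$. In the usual statistical model, $\log\xi$ is normal \cite{CW,deJong}. In the simulations of \cite{FJ2}, $\xi$ is the ratio of two independent uniform variables. It is bounded if these come from $(0.1,15)$. If they come from $(0,1)$, as in the version described in \cite{BC}, then $\PP(\xi>t)=1/(2t)$ for $t\ge1$, and $\mu=\infty$.

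For a continuous error, the digraph of the \emph{true} weights is a uniformly random tournament, which fails to be strongly connected with probability $2^{-n+o(n)}$. The eigenvector depends on all the errors, and we shall see that it behaves quite differently.

\subsection{Results of the paper}

We say that two events $E,E'$ depending on a parameter are \emph{asymptotically identical} if $\PP(E\triangle E')=o(\PP(E))$. For rare events this means that either one implies the other with conditional probability tending to one.

Section \ref{sec:tools} contains four deterministic lemmas. In Section \ref{sec:small} we fix $n$ and prove that
\[
\PP(\bw\text{ is inefficient}\mid CI\le\delta)\sim c_n\delta^{(n-2)/2}\qquad(\delta\to0),
\]
with an explicit constant that does not depend on the distribution. In this limit, inefficiency is asymptotically identical to a system of quadratic inequalities in the logarithms of the comparisons.

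Section \ref{sec:large} shows that $p_n\to0$ for every error of finite mean, and also when $\PP(\xi>t)$ is of order $1/t$. This proves the observation of \cite{FJ2} in both versions of their model. No moment condition weaker than a finite mean is sufficient. Among the errors of finite mean, the convergence is exponentially fast exactly for those with an exponential moment.

The exact exponential rate for bounded errors is found in Section \ref{sec:bounded}. Section \ref{sec:lognormal} treats log-normal errors. There, as $n\to\infty$, inefficiency is asymptotically identical to the event
\[
a_{ij}a_{jk}a_{ki}>(\mu n)^3\quad\text{for some }i,j,k,
\]
which gives $p_n$ up to a factor $1+o(1)$. Section \ref{sec:conclusions} concludes, and the Appendix evaluates the rate for Saaty's scale.

\section{Separating partitions and cycles}\label{sec:tools}

Let $\bI$, $\bJ$ and $\one$ denote the identity matrix, the all-ones matrix and the all-ones vector. A subscript $R$ denotes the principal submatrix or the subvector indexed by $R$, and $\rho$ is the spectral radius. Inequalities between matrices or vectors are meant elementwise. We use standard facts on a nonnegative matrix $\bN$: its spectral radius is an eigenvalue, is monotone in the elements, and lies between the smallest and the largest row sum. Moreover, for a positive vector $\bx$, the inequality $\bN\bx\ge z\bx$ implies $\rho(\bN)\ge z$, and similarly with $>$ or $<$.

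\begin{definition}
A partition $(S,R)$ of $\{1,\dots,n\}$ into two nonempty sets is \emph{separating} if
\begin{equation}\label{eq:sep}
a_{ij}w_j>w_i,\quad\text{equivalently}\quad w_j>a_{ji}w_i,\qquad\text{for all }i\in S,\ j\in R .
\end{equation}
\end{definition}

The first lemma restates Theorem \ref{thm:BCC}; compare \cite{Fernandes,FJ1} for related restrictions on the digraph of $\bw$.

\begin{lemma}\label{lem:sep}
The eigenvector is inefficient if and only if a separating partition exists. For such a partition,
\begin{equation}\label{eq:inside}
\bA_R\bw_R>(\lambda-|S|)\bw_R .
\end{equation}
Consequently $\rho(\bA_R)>\lambda-|S|$ and $|R|\ge3$.
\end{lemma}

\begin{proof}
Condition \eqref{eq:sep} says that no arc leaves $S$. In the $j$-th equation of $\bA\bw=\lambda\bw$, where $j\in R$, every term indexed by $S$ is less than $w_j$. This gives \eqref{eq:inside}. Thus $\rho(\bA_R)>\lambda-|S|\ge|R|$, so $\bA_R$ is inconsistent and $|R|\ge3$.
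\end{proof}

\begin{lemma}\label{lem:flat}
If every off-diagonal element of $\bA^2$ is at least $b>0$, then $w_i\ge bn/(\lambda^2+b)$ for all $i$.
\end{lemma}

\begin{proof}
We have $\lambda^2w_i=(\bA^2\bw)_i\ge b(n-w_i)$.
\end{proof}

Regard a nonnegative matrix $\bN$ as a weighted digraph. Paths and cycles are directed and have no repeated vertices; loops and paths of length zero are included. The weight of a path or cycle is the product of its elements. Let $\cyc(\bN)$ be the total weight of all cycles. The next lemma follows from the classical cycle expansion of the determinant \cite{BrCv}. The idea of controlling the spectral radius of a heavy-tailed random matrix through its cycles appears in \cite{BCCT,Han}.

\begin{lemma}\label{lem:cycles}
If $\cyc(\bN)<1$, then $\rho(\bN)<1$, and the $(i,j)$ element of $(\bI-\bN)^{-1}$ is at most the total weight of the paths from $i$ to $j$, divided by $1-\cyc(\bN)$.
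\end{lemma}

\begin{proof}
We have $\det(\bI-\bN)=\sum_{k\ge0}(-1)^ke_k$, where $e_k$ is the sum, over all sets of $k$ vertex-disjoint cycles, of the product of their weights. Since $e_0=1$ and $e_{k+1}\le e_1e_k\le e_k$, the determinant lies in $[1-\cyc(\bN),1]$. The same bounds hold for all principal submatrices, and for $t\bN$ with $0\le t\le1$. Hence $\bN$ has no eigenvalue in $[1,\infty)$. Finally, the $(i,j)$ element of the adjugate of $\bI-\bN$ is the sum, over the paths from $i$ to $j$, of the weight of the path times the principal minor of $\bI-\bN$ on the remaining vertices.
\end{proof}

The last lemma shows that one very inconsistent triad can cause inefficiency. For distinct indices, put
\[
\tau_{ijk}=(a_{ij}a_{jk}a_{ki})^{1/3}.
\]
Up to cyclic shifts there are $n(n-1)(n-2)/3$ such \emph{oriented triads}.

\begin{lemma}\label{lem:triad}
Let $R=\{1,2,3\}$, $S=\{4,\dots,n\}$, $\tau=\tau_{123}\ge n$ and $\kappa,M\ge1$. Suppose that $a_{12},a_{23},a_{31}\in[\tau/\kappa,\kappa\tau]$, and that all elements between $R$ and $S$ lie in $[1/M,M]$. If a positive vector $\bx$ satisfies
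\[
\tau\bx-\bA_S\bx\ge\one\qquad\text{and}\qquad48\kappa^4M^2\max_ix_i<1,
\]
then $(S,R)$ is separating.
\end{lemma}

\begin{proof}
Multiplying $\lambda w_1\ge a_{12}w_2$ by its two cyclic shifts gives $\lambda\ge\tau$. Thus $\rho(\bA_S)<\lambda$, the matrix $(\lambda\bI-\bA_S)^{-1}$ is nonnegative, and $(\lambda\bI-\bA_S)^{-1}\one\le\bx$. Let $W=\max_{j\in R}w_j$. From $(\lambda\bI-\bA_S)\bw_S\le3MW\one$ we get
\[
w_i\le3MWx_i<\frac{W}{16\kappa^4M}\qquad(i\in S).
\]
The row in which $W$ is attained now gives $\lambda\le3\kappa\tau+n\le4\kappa\tau$. Therefore $w_1\ge w_2/(4\kappa^2)$, and cyclically. So $w_j\ge W/(16\kappa^4)$ for all $j\in R$, and \eqref{eq:sep} follows.
\end{proof}

\section{Inefficiency near consistency follows a power law}\label{sec:small}

In this section $n$ is fixed, and implied constants may depend on it. Let $g_i$ be the geometric mean of row $i$ of $\bA$, and put
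\[
z_{ij}=\log\frac{a_{ij}g_j}{g_i},\qquad q_i=\sum_{j=1}^nz_{ij}^2 .
\]
Equip the skew-symmetric matrices with the norm $\|\bZ\|^2=\sum_{i<j}z_{ij}^2$. Then $\bZ=[z_{ij}]$ is the orthogonal projection of $[\log a_{ij}]$ onto the subspace $\mathcal Z_n$ of matrices with zero row sums. As $\bA$ is diagonally similar to $[e^{z_{ij}}]$, both $CI$ and the efficiency of $\bw$ depend on $\bZ$ only. Let
\[
d=\dim\mathcal Z_n=\binom{n-1}2,\qquad d'=\dim\mathcal Z_{n-1}=d-(n-2),
\]
let $\omega_k=\pi^{k/2}/\Gamma(k/2+1)$ be the volume of the unit ball of $\mathbb R^k$, and define
\begin{equation}\label{eq:cn}
c_n=\frac{n\sqrt{n-1}}{(n-2)!}\cdot\frac{n-3}{n+1}\cdot\frac{\omega_{d'}}{\omega_d}.
\end{equation}

It is known that the eigenvector agrees with the geometric mean to first order, and that $CI$ is approximately proportional to $\|\bZ\|^2$ \cite{deJong,GR}. The geometric mean is always efficient \cite{BCC}, so we need the second-order term.

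\begin{lemma}\label{lem:expansion}
Every pairwise comparison matrix satisfies $\|\bZ\|^2\le n(n-1)CI$. As $\bZ\to\mathbf0$,
\[
n(n-1)CI=\|\bZ\|^2+O(\|\bZ\|^3),\qquad
\log\frac{a_{ij}w_j}{w_i}=z_{ij}+\frac{q_j-q_i}{2n}+O(\|\bZ\|^3).
\]
\end{lemma}

\begin{proof}
Let $y_i=\log(w_i/g_i)$, shifted by a constant so that $\sum_i y_i=0$. Put $\beta_{ij}=\log(a_{ij}w_j/w_i)=z_{ij}+y_j-y_i$. The eigenvector equations are $\sum_je^{\beta_{ij}}=\lambda$. Their sum gives
\[
n\lambda=n+\sum_{i<j}2\cosh\beta_{ij}\ge n^2+\sum_{i<j}\beta_{ij}^2\ge n^2+\|\bZ\|^2,
\]
because $[y_j-y_i]$ is orthogonal to $\bZ$. The Perron eigenvalue is simple, so $\by$ is an analytic function of $\bZ$, and it vanishes at $\mathbf0$. Hence
\[
\lambda=n-ny_i+\tfrac12\sum_j\beta_{ij}^2+O(\|\bZ\|^3).
\]
Taking differences shows that $\by=O(\|\bZ\|^2)$, so $\sum_j\beta_{ij}^2$ may be replaced by $q_i$. The sum and the differences of the resulting equations are the two expansions.
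\end{proof}

This suggests the following test, which does not involve the eigenvector:
\begin{equation}\label{eq:test}
\text{there is an index }i\text{ such that}\quad z_{ij}+\frac{q_j-q_i}{2n}>0\quad\text{for all }j\ne i .
\end{equation}
In Example \ref{ex:BF}, with $i=1$, these three numbers are $0.075$, $0.086$, $0.086$. The values of $\log(a_{1j}w_j/w_1)$ are $0.075$, $0.087$, $0.087$.

\begin{proposition}\label{prop:ball}
Let $\bZ$ be uniformly distributed in the ball $\|\bZ\|\le r$ of $\mathcal Z_n$. As $r\to0$, the eigenvector is inefficient with probability
\[
c_n\left(\frac{r^2}{n(n-1)}\right)^{(n-2)/2}(1+O(r)).
\]
This event differs from \eqref{eq:test} on a set of probability $O(r^{n-1})$.
\end{proposition}

\begin{proof}
For a partition $(S,R)$ and a real number $C$, let $E_C(S)$ be the part of the ball where
\[
z_{ij}+\frac{q_j-q_i}{2n}>-Cr^3\qquad\text{for all }i\in S,\ j\in R .
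\]
By Lemma \ref{lem:expansion}, there is $C>0$ such that for small $r$ the set where $(S,R)$ is separating lies between $E_{-C}(S)$ and $E_C(S)$.

Adding the rows of $\bZ$ indexed by $S$ shows that the block $S\times R$ has sum zero. On $E_C(S)$ its elements are bounded below by $-O(r^2)$, so all of them are $O(r^2)$. The restriction map from $\mathcal Z_n$ to this block has rank $|S||R|-1$. Indeed, the matrices with elements $\pm1$ around a triangle give all differences of two unit arrays in a common row or column, and these span the arrays of sum zero. Scaling the ball to unit radius, we obtain
\[
\PP(E_C(S))=O(r^{|S||R|-1}).
\]
A separating partition has $|R|\ge3$. If also $|S|\ge2$, then $|S||R|-1\ge n$. These partitions contribute $O(r^n)$, and it remains to consider $|S|=1$. The $n$ events of this kind are disjoint, and so are the $n$ alternatives in \eqref{eq:test}.

Take $S=\{n\}$ and write $m=n-2$. For $j,k<n$ put
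\[
x_j=z_{nj},\qquad z'_{jk}=z_{jk}-\frac{x_j-x_k}{n-1}.
\]
The map $\bZ\mapsto(\bZ',\bx)$ is a linear bijection onto $\mathcal Z_{n-1}\times\{\bx\in\mathbb R^{n-1}:\sum_j x_j=0\}$, and
\[
\|\bZ\|^2=\|\bZ'\|^2+\frac n{n-1}\sum_jx_j^2 .
\]
The volume element is therefore $(n/(n-1))^{m/2}\,d\bZ'\,d\bx$. Let $q_j'=\sum_{k<n}(z'_{jk})^2$. If $\bZ'=O(r)$ and $\bx=O(r^2)$, then $q_j-q_n=q'_j+O(r^3)$ and $\|\bZ\|^2=\|\bZ'\|^2+O(r^4)$. Thus, for some $C'>0$,
\begin{align*}
E_{-C}(S)&\supseteq\{\|\bZ'\|\le r-C'r^3,\ \ x_j>-q'_j/(2n)+C'r^3\text{ for all }j\},\\
E_{C}(S)&\subseteq\{\|\bZ'\|\le r,\ \ x_j>-q'_j/(2n)-C'r^3\text{ for all }j\}.
\end{align*}
The simplex $\{\sum_j x_j=0,\ x_j>-b_j\}$ has volume $\sqrt{n-1}\,(\sum_j b_j)_+^m/m!$, and $\sum_j q'_j/(2n)=\|\bZ'\|^2/n$. Up to a factor $1+O(r)$, both sets on the right therefore have volume
\[
\Big(\frac n{n-1}\Big)^{m/2}\frac{\sqrt{n-1}}{m!\,n^m}\int_{\|\bZ'\|\le r}\|\bZ'\|^{2m}\,d\bZ'
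=\frac{\sqrt{n-1}}{m!\,(n(n-1))^{m/2}}\cdot\frac{d'\,\omega_{d'}}{d'+2m}\,r^{d'+2m}.
\]
Multiply by $n$, divide by $\omega_dr^d$, and use $d'/(d'+2m)=(n-3)/(n+1)$. This gives the first assertion. The second follows because $E_0(S)$ lies between the same two sets.
\end{proof}

\begin{theorem}\label{thm:small}
Let $\bA$ be any random pairwise comparison matrix of size $n\ge4$ such that $\bZ$ has a density that is continuous and positive at $\mathbf0$. Then
\[
\PP(\bw\text{ is inefficient}\mid CI\le\delta)\sim c_n\,\delta^{(n-2)/2}\qquad(\delta\to0).
\]
Under this conditioning, inefficiency and \eqref{eq:test} are asymptotically identical.
\end{theorem}

\begin{proof}
Put $r^2=n(n-1)\delta$. By Lemma \ref{lem:expansion}, the set $\{CI\le\delta\}$ lies between the balls of radii $r(1-O(r))$ and $r$. On these balls the density is constant up to a factor $1+o(1)$. Apply Proposition \ref{prop:ball} to both balls.
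\end{proof}

The constants vary little over the sizes used in practice:
\begin{center}
\begin{tabular}{c|cccccc}
$n$&4&5&6&7&8&9\\\hline
$c_n$&0.331&0.450&0.485&0.478&0.447&0.404
\end{tabular}
\end{center}
In particular, $c_4=3\sqrt3/(5\pi)$ and $c_5=40/(9\pi^2)$.

\begin{remark}
Theorem \ref{thm:small} does not assume independence. For independent errors, its hypothesis holds if $\log\xi$ has a bounded continuous density $f$ with $f(0)>0$. Indeed, the numbers $t_{jk}=\log(a_{1j}a_{jk}a_{k1})$, $1<j<k$, are linear coordinates on $\mathcal Z_n$, and their joint density is $\EE\prod_{1<j<k} f(t_{jk}-\log a_{1j}+\log a_{1k})$.
\end{remark}

\begin{corollary}\label{cor:small}
If $\log\xi$ is normal with mean $0$ and variance $\sigma^2$, then for fixed $n$ and $\sigma\to0$,
\[
p_n\sim c_n\,\frac{\Gamma((d+n)/2)}{\Gamma(d/2+1)}\left(\frac{2}{n(n-1)}\right)^{(n-2)/2}\sigma^{n-2}.
\]
\end{corollary}

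\begin{proof}
The matrix $\bZ/\sigma$ is standard normal in $\mathcal Z_n$. It can be generated as a uniform point of a ball whose random radius has the chi distribution with $d+2$ degrees of freedom. The probability in Proposition \ref{prop:ball} is $O(r^{n-2})$ for all $r>0$, so dominated convergence applies. The moment of order $n-2$ of the radius is $2^{(n-2)/2}\Gamma((d+n)/2)/\Gamma(d/2+1)$.
\end{proof}

\section{The eigenvector of a large matrix is efficient with high probability}\label{sec:large}

From now on the error is fixed and $n$ is large. \emph{With high probability} means with probability tending to one. We use the inequalities of Chernoff and Hoeffding (see \cite{DZ}). In particular, an average of $n$ independent copies of a nonnegative variable falls a fixed amount below its finite mean with exponentially small probability. The same holds for upward deviations if the variable has an exponential moment.

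\begin{lemma}\label{lem:smallR}
Let $\mu<\infty$ and $\eta>0$. There are $\varepsilon,c>0$ such that, for large $n$, the following holds with probability at least $1-e^{-cn}$. We have $\lambda-n\ge(\mu-1)n/2$, and if $\lambda\le(1+\varepsilon)\mu n$, then every separating partition has $|R|\le\eta n$.
\end{lemma}

\begin{proof}
Choose $\gamma<1$ with $p=\PP(\xi\le\gamma)>0$. We may assume $\eta<p^2/2$. Choose $0<\varepsilon<1/3$ with $3\varepsilon\le\eta(1-3\varepsilon)(1/\gamma-1)$. Outside an event of exponentially small probability:
\begin{itemize}
\item all row sums of $\bA$ are at least $(1+\mu)n/2$;
\item all off-diagonal elements of $\bA^2$ are at least $(1-\varepsilon)\mu^2n$;
\item for all $i\ne j$, at least $p^2n/2$ indices $k$ satisfy $a_{ik}\le\gamma$ and $a_{jk}\ge1/\gamma$.
\end{itemize}
The first property gives the lower bound on $\lambda$. Suppose $\lambda\le(1+\varepsilon)\mu n$. Since $(1-\varepsilon)/(1+\varepsilon)^2>1-3\varepsilon$, Lemma \ref{lem:flat} gives $w_i\ge1-3\varepsilon$ for all $i$. The weights sum to $n$, so the set $U=\{k:w_k>(1-3\varepsilon)/\gamma\}$ has at most $\eta n$ elements.

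Let $(S,R)$ be separating, $i\in S$ and $j\in R$. Take $k\notin U$ as in the third property. Then $a_{ik}w_k\le1-3\varepsilon\le w_i$, so $k\in S$. Hence $w_j>a_{jk}w_k\ge(1-3\varepsilon)/\gamma$. This proves $R\subseteq U$.
\end{proof}

\begin{theorem}\label{thm:mean}
If $\mu<\infty$, then $p_n\to0$. Moreover, in this case $\limsup n^{-1}\log p_n<0$ if and only if $\EE e^{\theta\xi}<\infty$ for some $\theta>0$.
\end{theorem}

\begin{proof}
Choose $K_0\ge1$ with $\EE[\xi;\xi>K_0]\le(\mu-1)/16$. Put $\eta=(\mu-1)/(8K_0)$, and take $\varepsilon$ from Lemma \ref{lem:smallR}. For $1\le K\le\infty$ write $\bA=\bL+\bH$, where $\bL$ contains the elements not exceeding $K$ and $\bH$ contains the others.

Consider the event that the conclusion of Lemma \ref{lem:smallR} holds, that all row sums of $\bL$ are at most $(1+\varepsilon/2)\mu n$, and that in each row of $\bL$ the elements above $K_0$ sum to at most $(\mu-1)n/8$. On this event the row sums of $\bL_R$ are at most $(\mu-1)n/4$ whenever $|R|\le\eta n$. If, in addition, $\bw$ is inefficient, then there are an index set $Q$ and a number $z$ with
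\begin{equation}\label{eq:outlier}
\rho(\bA_Q)\ge z\ge\alpha n,\qquad\bL_Q\one\le(1-\alpha)z\one,
\end{equation}
where $\alpha=\min\{\varepsilon/(2+2\varepsilon),(\mu-1)/2\}$ does not depend on $K$. Indeed, if $\lambda>(1+\varepsilon)\mu n$, take all indices and $z=(1+\varepsilon)\mu n$. Otherwise take the set $R$ of a separating partition and $z=(\mu-1)n/2$, and use Lemma \ref{lem:sep}.

\emph{Errors with an exponential moment.} Take $K=\infty$. The event above fails with exponentially small probability, and \eqref{eq:outlier} is impossible because $\bL=\bA$.

\emph{Errors of finite mean.} Fix a finite $K$. With high probability the event above holds, and also $\bL^2\le2\mu^2n\bJ$. Under \eqref{eq:outlier} we then have $\bL_Q^k\le((1-\alpha)z)^{k-2}\,2\mu^2n\bJ$ for $k\ge2$. Summing the Neumann series gives
\[
(\bI-\bL_Q/z)^{-1}\le\bG_Q,\qquad\text{where}\quad\bG=\bI+\frac{\bL+C\bJ}{\alpha n},\quad C=\frac{2\mu^2}{\alpha^2}.
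\]
Let $\bN=\bG\bH/(\alpha n)$; this matrix does not depend on $Q$. The Perron vector $\bx$ of $\bA_Q$ satisfies $(\bI-\bL_Q/z)\bx\le\bH_Q\bx/z$, so $\bx\le\bN_Q\bx$. Hence $\rho(\bN)\ge1$, and $\cyc(\bN)\ge1$ by Lemma \ref{lem:cycles}.

We bound the expectation of $\cyc(\bN)$. Put $h=\EE[\xi;\xi>K]$. Expand the weight of a cycle $i_1,\dots,i_k$ of $\bN$ into products of constants, elements $L_{i_lj_l}$ and elements $H_{j_li_{l+1}}$, where $i_{k+1}=i_1$. The $i_l$ are distinct, so in each product no position of $\bL$, and no position of $\bH$, is repeated. Group the factors by unordered pairs $\{s,t\}$; different groups are independent. If $H_{st}\ne0$, then $H_{ts}=L_{st}=0$ and $L_{ts}\le1$. Also $L_{st}L_{ts}\le1$, $L_{ss}=1$ and $H_{ss}=0$. Since $\mu\ge1$, the expectation of the product is at most the value obtained by replacing each element of $\bL$ by $\mu$ and each element of $\bH$ by $h$. This replacement turns $\bN$ into $(\beta/n)\bJ$, where
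\[
\beta=\Big(1+\frac{\mu+C}\alpha\Big)\frac h\alpha .
\]
There are at most $n^k$ cycles of length $k$, so Markov's inequality gives $\limsup p_n\le\sum_{k\ge1}\beta^k$. As $K\to\infty$ we have $\beta\to0$, which proves $p_n\to0$.

\emph{Errors without an exponential moment.} Let $\zeta>0$. There are arbitrarily large $T$ with $\PP(T\le\xi\le2T)\ge e^{-\zeta T}$, since otherwise $\EE e^{\zeta\xi/4}<\infty$. For such $T$ put $n=\lfloor T/(6\mu)\rfloor$. Choose $M$ with $\PP(1/M\le\xi\le M)\ge e^{-\zeta}$, and let $R,S$ be as in Lemma \ref{lem:triad}. Consider three independent events: $a_{12},a_{23},a_{31}\in[T,2T]$; all elements between $R$ and $S$ lie in $[1/M,M]$; and
\[
\sum_{k\in S}\max\{a_{ik},a_{ki}\}\le3\mu n\qquad\text{for all }i\in S .
\]
The maxima for $i<k$ are independent and have mean less than $2\mu$, so each of these inequalities has probability $1-o(1)$. Decreasing events of independent variables are positively correlated \cite{Harris}, so the third event has probability $e^{-o(n)}$. When all three events occur and $T$ is large, Lemma \ref{lem:triad} applies with $\kappa=2$ and $\bx=(2/T)\one$. Thus $p_n\ge\exp(-3\zeta T-3\zeta n-o(n))$ for infinitely many $n$. As $\zeta$ is arbitrary, $\limsup n^{-1}\log p_n=0$.
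\end{proof}

The ratio of two uniform variables on $(0,1)$ lies just outside the scope of Theorem \ref{thm:mean}. It is covered by the next result.

\begin{theorem}\label{thm:critical}
If $t\,\PP(\xi>t)$ lies between two positive constants for all $t\ge1$, then $p_n\to0$.
\end{theorem}

\begin{proof}
Write $\ell=\log n$ and fix $\varepsilon>0$. The positive constants below may depend on $\xi$ and $\varepsilon$. With high probability no element of $\bA$ exceeds $n^3$. Let $\bL$ contain the elements not exceeding $n^3$; their mean is $O(\ell)$. Cycles of length at least three use independent elements, and shorter cycles of $\bL$ have weight at most one. Hence $\EE\cyc(\bL/(Cn\ell))\le\varepsilon$ for a large constant $C$. By Lemma \ref{lem:cycles}, $\lambda\le Cn\ell$ with probability at least $1-\varepsilon-o(1)$. We assume this bound from now on.

The off-diagonal elements of $\bB=[\min\{a_{ij},n^{1/8}\}]$ have mean of order $\ell$. By Hoeffding's inequality, with high probability all row and column sums of $\bB$ are at least $cn\ell$, and all off-diagonal elements of $\bB^2$ are at least $cn\ell^2$. Then $\lambda\ge cn\ell$, and Lemma \ref{lem:flat} gives $w_i\ge\gamma$ for all $i$, with a constant $\gamma\in(0,1)$.

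Suppose that $(S,R)$ is separating, with sizes $s$ and $r$. Then
\begin{equation}\label{eq:critical}
a_{ji}<w_j/\gamma\qquad(i\in S,\ j\in R).
\end{equation}
We have $w_j\le2n/r$ on a set $R'\subseteq R$ of size at least $r/2$. For fixed $R$ and $R'$, the probability that $a_{ji}\le2n/(\gamma r)$ on all of $R'\times S$ is at most $\exp(-c'r^2s/n)$. The number of pairs $(R,R')$ with $|R|=r$ is at most $\min\{(2n)^r,3^n\}$. A union bound therefore excludes, with high probability, both the range $\ell^2\le r\le n/2$ and the range $r>n/2$, $s\ge\ell$. If $s<\ell$, then by \eqref{eq:critical} a column of $\bB$ indexed by $S$ has sum at most $n/\gamma+\ell n^{1/8}<cn\ell$, a contradiction. So $r<\ell^2$.

By Chernoff's inequality, with high probability every row has at least $\ell^2$ elements greater than $n/\ell^3$. One of them is in a column of $S$, so \eqref{eq:critical} gives $w_j>\gamma n/\ell^3$ for all $j\in R$. Consequently $a_{jk}\le\lambda w_j/w_k\le n\ell^5$ for $j,k\in R$. The elements not exceeding $n/\ell^3$ contribute at most $n^2/\ell^3\le nw_j/\gamma$ to row $j$ of \eqref{eq:inside}. Let $\bN$ contain the elements of $\bA$ in $(n/\ell^3,n\ell^5]$, and zeros elsewhere. We have shown that
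\[
\rho(\bN)\ge\lambda-n-n/\gamma\ge cn\ell/2 .
\]
However, $\bN$ has no cycle of length one or two with positive weight, and its elements have mean $O(\log\ell)$. Thus $\EE\cyc(2\bN/(cn\ell))\to0$, and by Lemma \ref{lem:cycles} the last display has probability $o(1)$. Hence $\limsup p_n\le\varepsilon$.
\end{proof}

The regularity of the tail is essential in Theorem \ref{thm:critical}. As a moment condition, the finite mean cannot be weakened.

\begin{proposition}\label{prop:sharp}
Let $\varphi:[1,\infty)\to[0,\infty)$ satisfy $\varphi(t)/t\to0$ as $t\to\infty$. There is an error with $\EE\varphi(\max\{\xi,1/\xi\})<\infty$ and $\limsup p_n\ge e^{-3}/36$.
\end{proposition}

\begin{proof}
Let $T_0=1$ and $n_0=2$. Recursively choose an integer $n_k\ge2^kn_{k-1}^3$ so large that $T_k=800T_{k-1}^2n_k$ satisfies $\varphi(T_k)\le2^{-k}n_k$. For $k\ge1$ let $\xi$ take each of the values $T_k$ and $1/T_k$ with probability $1/(2n_k)$, and let $\xi=1$ otherwise. The moment condition holds.

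Put $n=n_k$, $T=T_k$, $M=T_{k-1}$, and let $\bB$ be the $0$--$1$ matrix marking the elements equal to $T$. With $R,S$ as in Lemma \ref{lem:triad}, consider the following independent events:
\begin{itemize}
\item $a_{12}=a_{23}=a_{31}=T$, of probability $(2n)^{-3}$;
\item all elements between $R$ and $S$ lie in $[1/M,M]$, of probability $e^{-3}+o(1)$;
\item no element of $\bA_S$ exceeds $T$, and the digraph of $\bB_S$ has no cycle and at most $8n$ paths.
\end{itemize}
The expected number of cycles of $\bB_S$ is at most $\sum_{l\ge3}2^{-l}/l\le1/12$, and the expected number of paths is at most $2n$. So the third event has probability at least $2/3-o(1)$.

On these events, $\by=(\bI-\bB_S)^{-1}\one$ counts the paths starting at each vertex, so $\sum_i y_i\le8n$. Let $\bx=2\by/T$. From $\bA_S\le M\bJ+T\bB_S$ we get
\[
T\bx-\bA_S\bx\ge(2-16Mn/T)\one\ge\one,\qquad\max_ix_i\le16n/T=1/(50M^2).
\]
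Lemma \ref{lem:triad} with $\kappa=1$ shows that $\bw$ is inefficient. The triad is the only cycle of $\bB$, so the corresponding events for the $(1+o(1))n^3/3$ oriented triads are disjoint. Adding their probabilities completes the proof.
\end{proof}

\section{The exponential rate for bounded errors}\label{sec:bounded}

Let $1/K\le\xi\le K$, and let $F$ be the distribution of $\xi$. For a probability measure $\nu$ on $[1/K,K]$, let $m(\nu)$ be its mean and $t(\nu)$ the smallest point of its support. The relative entropy is $D(\nu\|F)=\int\log(d\nu/dF)\,d\nu$ if $\nu\ll F$, and $+\infty$ otherwise. It is convex and lower semicontinuous on the weakly compact set of these measures. We use the upper bound in Sanov's theorem \cite[Theorem 6.2.10]{DZ}: the empirical measure of $n$ independent copies of $\xi$ lies in a given closed set $\mathcal F$ with probability at most $\exp(-n\min_{\nu\in\mathcal F}D(\nu\|F)+o(n))$.

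\begin{theorem}\label{thm:bounded}
For every bounded error, $p_n=e^{-\Lambda n+o(n)}$, where
\begin{equation}\label{eq:rate}
\Lambda=\min\{D(\nu\|F):\ m(\nu)\le\mu\,t(\nu)\},\qquad0<\Lambda<\infty .
\end{equation}
\end{theorem}

\begin{proof}
For $\eta\ge0$ let $\mathcal F_\eta$ be the set of those $\nu$ that give mass at most $\eta$ to $\{x:x<m(\nu)/\mu-\eta\}$. This set is closed, since $m$ is continuous and the mass of an open half-line is lower semicontinuous. As $\eta\downarrow0$ these sets decrease to $\mathcal F_0$, the feasible set of \eqref{eq:rate}. By compactness the minimum is attained, and $\min_{\mathcal F_\eta}D(\cdot\|F)\to\Lambda$. Since $t(F)<1$, we have $F\notin\mathcal F_0$ and $\Lambda>0$. Conditioning $F$ on $[b/\mu,b]$, where $b$ is the largest point of its support, shows that $\Lambda<\infty$.

\emph{Upper bound.} Choose $\gamma<1$ with $\PP(\xi\le\gamma)>0$, and fix a small $\varepsilon>0$. Implied constants depend on $F$ only. Outside an event of probability at most $e^{-cn^2}$, where $c=c(\varepsilon)>0$, the following hold:
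\begin{itemize}
\item[(i)] $|\bx^\top(\bA-\mu\bJ)\by|\le\varepsilon^2n^2$ for all $\bx,\by\in[-1,1]^n$;
\item[(ii)] for any disjoint sets $X,Y$ of size at least $\varepsilon n$, some $i\in X$ and $j\in Y$ have $a_{ij}\le\gamma$.
\end{itemize}
For (i), apply Hoeffding's inequality to the $4^n$ pairs of sign vectors. For (ii), take a union bound over the at most $3^n$ pairs of sets.

We have $w_i\le Kn/\lambda\le K$, so (i) gives $\|\lambda\bw-\mu n\one\|_1\le K\varepsilon^2n^2$. Summing the coordinates yields $\lambda=\mu n(1+O(\varepsilon^2))$, and then $\|\bw-\one\|_1=O(\varepsilon^2n)$. Let $\nu_i$ be the empirical measure of the off-diagonal elements of row $i$. The $i$-th eigenvector equation now gives, for large $n$,
\begin{equation}\label{eq:rowmean}
w_i=m(\nu_i)/\mu+O(\varepsilon^2)\qquad\text{for all }i .
\end{equation}

The set $U=\{j:|w_j-1|>\varepsilon\}$ has $O(\varepsilon n)$ elements. Let $(S,R)$ be separating. For $i\in S\setminus U$ and $j\in R\setminus U$ we have $a_{ij}>(1-\varepsilon)/(1+\varepsilon)>\gamma$. By (ii), one of $S$ and $R$ has $O(\varepsilon n)$ elements. Lemma \ref{lem:sep} gives $K|R|\ge\rho(\bA_R)>\lambda-n\ge(\mu-1)n/2$, so the small set is $S$.

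For any $i\in S$ we thus have $a_{ij}>m(\nu_i)/\mu-O(\varepsilon)$ for all but $O(\varepsilon n)$ indices $j$. In other words, $\nu_i\in\mathcal F_{C\varepsilon}$ for a constant $C$. Apply Sanov's theorem to each row, and let $\varepsilon\to0$. This gives $\limsup n^{-1}\log p_n\le-\Lambda$.

\emph{Lower bound.} Let $\nu^*$ be optimal in \eqref{eq:rate}, and put $t=t(\nu^*)$. Mix $\nu^*$ with a small multiple of its conditional distribution on $[t,(1+\mu)t/2]$. This produces measures $\nu$ with $t(\nu)=t$, $m(\nu)<\mu t$, and $D(\nu\|F)$ arbitrarily close to $\Lambda$.

Let $\mathbb Q$ be the distribution of $\bA$ when $a_{12},\dots,a_{1n}$ are drawn from $\nu$ instead of $F$. Changing one row and column changes the bilinear form in (i) by $O(n)$. So for every $\varepsilon$, property (i), and hence \eqref{eq:rowmean}, holds with high probability under $\mathbb Q$. By Hoeffding's inequality, $w_1\to m(\nu)/\mu<t$ and $\max_{j>1}|w_j-1|\to0$ in probability. Since $a_{1j}\ge t$ for all $j>1$, the event $E$ that $S=\{1\}$ defines a separating partition has $\mathbb Q(E)\to1$. The standard entropy inequality
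\[
(n-1)D(\nu\|F)=D(\mathbb Q\|\PP)\ge\mathbb Q(E)\log\frac1{\PP(E)}-\log2
\]
now gives $\liminf n^{-1}\log p_n\ge-D(\nu\|F)$.
\end{proof}

If $\xi$ takes finitely many values, fix one of them as the lower end $t$ of the support. Lagrange duality for the constraint $m(\nu)\le\mu t$ turns \eqref{eq:rate} into
\begin{equation}\label{eq:dual}
e^{-\Lambda}=\max_t\ \min_{\theta\ge0}\ \EE\big[e^{\theta(\mu t-\xi)};\ \xi\ge t\big],
\end{equation}
where $t$ runs over the values of $\xi$. For Saaty's random matrices this gives $\lim p_n^{1/n}\approx0.558$; see the Appendix.

\section{Log-normal errors: inefficiency comes from a single triad}\label{sec:lognormal}

Let $\log\xi$ be normal with mean $0$ and fixed variance $\sigma^2>0$, so that $\mu=e^{\sigma^2/2}$. Let $\overline\Phi$ be the upper tail of the standard normal distribution, and put
\[
\tau_{\max}=\max_{i,j,k}\tau_{ijk},\qquad
\pi_n=\frac{n^3}3\,\overline\Phi\Big(\frac{\sqrt3\,\log(\mu n)}\sigma\Big)=\exp\Big(-\frac{3+o(1)}{2\sigma^2}\log^2n\Big).
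\]
Note that $1-\tau_{\max}^{-3}$ is Koczkodaj's inconsistency index \cite{Koczkodaj}.

Set $\theta=(\log n)^{-2}$ and $K=n^{0.01}$. Call an element \emph{heavy} if it exceeds $K$, and write $\bA=\bL+\bH$, where $\bH$ contains the heavy elements.

\begin{lemma}\label{lem:regular}
Outside an event of probability $o(\pi_n)$, the following hold:
\begin{itemize}
\item[(a)] the sum of $(\log a_{ij}/\log n)^2$ over the heavy elements is at most $3.1$; in particular, their number is bounded;
\item[(b)] all row sums of $\bL$ are within $n^{3/4}$ of $\mu n$, and all off-diagonal elements of $\bL^2$ are within $n^{3/4}$ of $\mu^2n$;
\item[(c)] for all $i\ne j$, at least $\sqrt n$ indices $k$ satisfy $a_{ik}\le1/2$ and $a_{jk}\ge\log^3n$.
\end{itemize}
\end{lemma}

\begin{proof}
Each heavy element contributes more than $10^{-4}$ to the sum in (a). So if (a) fails, then some $m=31001$ positions above the diagonal have $\sum\log^2a_{ij}>3.1\log^2n$. By the tail of the chi-square distribution, this has probability at most $n^{2m}\exp(-(3.1+o(1))\log^2n/(2\sigma^2))=o(\pi_n)$.

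The off-diagonal elements of $\bL$ are bounded by $n^{0.01}$ and have mean $\mu-o(1/n)$. In (c), each index $k\ne i,j$ qualifies independently with probability $n^{-o(1)}$. By the inequalities of Hoeffding and Chernoff, (b) and (c) fail with probability at most $\exp(-n^{c})$ for some $c>0$.
\end{proof}

\begin{proposition}\label{prop:notriad}
For large $n$, if (a)--(c) hold and $\tau_{\max}\le(1-\theta)\mu n$, then $\bw$ is efficient.
\end{proposition}

\begin{proof}
Put $z=(1-\theta/2)\mu n\ge n$. By (b), $\lambda\ge(1-\theta/4)\mu n>z$.

\emph{Step 1: the heavy elements.} By (a) and the Cauchy--Schwarz inequality, a path or cycle of $\bH/z$ with $k$ arcs has weight at most $n^{\sqrt{3.1k}-k}$. This is at most $n^{0.761}$ for every $k$, and at most $n^{-0.47}$ for $k\ge4$. There are no cycles of heavy elements of length one or two.

At most one triangle of $\bH/z$ has weight above $n^{-0.1}$. Indeed, on such a triangle the exponents $\log a_{ij}/\log n$ sum to more than $2.9$. Two distinct triangles share at most one arc, so two of them would give $5.8\le\sqrt{8\cdot3.1}$, which is false. Every triangle has weight at most $(\tau_{\max}/z)^3\le1-\theta/2$. As the number of heavy elements is bounded, $\cyc(\bH/z)\le1-\theta/3$. Lemma \ref{lem:cycles} gives
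\begin{equation}\label{eq:rhoH}
\rho(\bH)<z,
\end{equation}
and shows that all elements of $(\bI-\bH/\lambda)^{-1}\le(\bI-\bH/z)^{-1}$ are $O(n^{0.77})$.

\emph{Step 2: almost all weights are close to one.} Let $\bu=\bL\bw/\lambda$. Then $\bu\le K\one$, $\bu\le\bw$, and $\bw=(\bI-\bH/\lambda)^{-1}\bu$. The last matrix differs from $\bI$ in a bounded number of positions. Hence $\bw-\bu$ is supported on a set $V$ of bounded size, and its coordinates are $O(n^{0.78})$. The row sums of $\bL/\lambda$ are at most $2$, so, coordinatewise,
\[
\bu=\bL\bu/\lambda+O(n^{-0.21})=\bL^2\bu/\lambda^2+O(n^{-0.21}).
\]
We have $\sum_i u_i=n-O(n^{0.78})$, and the diagonal elements of $\bL^2$ are at most $n$. By (b), $u_i=(\mu n/\lambda)^2+o(1)$ uniformly in $i$. The average of the $u_i$ tends to one, so $u_i=1+o(1)$ uniformly. Thus $w_i\ge1-o(1)$ for all $i$, and $w_i=1+o(1)$ for $i\notin V$.

\emph{Step 3: no partition is separating.} Suppose that $(S,R)$ is separating, and let $i\in S$, $j\in R$. Choose $k\notin V$ as in (c). Then $a_{ik}w_k\le1/2+o(1)<w_i$, so $k\in S$. Therefore $w_j>a_{jk}w_k\ge(1-o(1))\log^3n$, which gives $u_j\le2w_j/\log^3n$. In the equation $\lambda w_j=\lambda u_j+(\bH\bw)_j$, each heavy term indexed by $S$ is less than $w_j$, by \eqref{eq:sep}. Hence
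\[
\bH_R\bw_R\ge\Big(\lambda\Big(1-\frac2{\log^3n}\Big)-O(1)\Big)\bw_R\ge z\bw_R,
\]
contradicting \eqref{eq:rhoH}.
\end{proof}

\begin{theorem}\label{thm:lognormal}
For log-normal errors with any fixed $\sigma>0$, as $n\to\infty$,
\[
p_n\sim\frac{n^3}3\,\overline\Phi\Big(\frac{\sqrt3}{\sigma}\Big(\log n+\frac{\sigma^2}2\Big)\Big).
\]
The inefficiency of $\bw$ and the event $\tau_{\max}>\mu n$ are asymptotically identical.
\end{theorem}

\begin{proof}
It is enough to show that the union of the two events has probability at most $(1+o(1))\pi_n$, and that their intersection has probability at least $(1-o(1))\pi_n$.

The variable $\log\tau_{123}$ is normal with variance $\sigma^2/3$. For $x$ of order $\log n$ we have $\overline\Phi(x+O(\theta))\sim\overline\Phi(x)$, because $x\theta\to0$. Thus, for either sign,
\begin{equation}\label{eq:tail}
\frac{n(n-1)(n-2)}3\;\PP\big(\tau_{123}>(1\pm\theta)\mu n\big)\sim\pi_n .
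\end{equation}
By Lemma \ref{lem:regular} and Proposition \ref{prop:notriad}, the union is contained in $\{\tau_{\max}>(1-\theta)\mu n\}$, apart from an event of probability $o(\pi_n)$. Together with \eqref{eq:tail}, this gives the upper bound.

For the lower bound, condition on $\tau=\tau_{123}>(1+\theta)\mu n$, and let $R,S$ be as in Lemma \ref{lem:triad}. The mean of a normal sample is independent of the deviations from it. So the conditioning affects neither the ratios $a_{12}/\tau$, $a_{23}/\tau$, $a_{31}/\tau$ nor the elements outside $\bA_R$. With high probability all these numbers lie in $[1/K,K]$, and all row sums of $\bA_S$ are at most $(1+\theta/2)\mu n$. Lemma \ref{lem:triad} then applies with $\kappa=M=K$ and $\bx=2(\theta\mu n)^{-1}\one$, since $K^6/(\theta n)\to0$. Hence $\bw$ is inefficient.

On this event every other oriented triad has $\tau_{ijk}\le K\tau^{1/3}<\tau$. The corresponding events for different oriented triads are therefore disjoint, and \eqref{eq:tail} gives the lower bound.
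\end{proof}

\section{Conclusions and open questions}\label{sec:conclusions}

\subsection{Conclusions}

In the standard models, the inefficiency of the principal eigenvector is rare both for nearly consistent matrices and for large ones, but for different reasons. Near consistency, it requires an item whose comparisons fit the geometric mean weights much more closely than the other comparisons do. Halving a small bound on $CI$ then divides the frequency by about $2^{(n-2)/2}$. On a bounded scale, the rate is determined by one exceptional row, whose mean is at most about $\mu$ times its minimum. Under log-normal errors, three extreme comparisons are more likely than such a row, and the frequency decays only like $\exp(-3\log^2n/(2\sigma^2))$.

Theorems \ref{thm:small} and \ref{thm:lognormal} also bear on the question of a necessary and sufficient condition. In their respective limits, \eqref{eq:test} and $\tau_{\max}>\mu n$ are explicit conditions that misclassify a set of matrices negligible even in comparison with the inefficient ones. They are not exact criteria for every matrix.

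\subsection{Open questions}

All the probability estimates above are asymptotic. Explicit error bounds, for instance for $n\le9$ at Saaty's acceptance threshold, would be useful in applications.

Corollary \ref{cor:small} and Theorem \ref{thm:lognormal} describe two ends of one model. A comparison of the two mechanisms suggests that the triad takes over when $\sigma^2$ is of order $(\log n)/n$, but we have not proved this.

Theorem \ref{thm:critical} and Proposition \ref{prop:sharp} show that $p_n$ may or may not tend to zero if the mean is infinite. We do not know what happens when $\PP(\xi>t)$ is of order $t^{-\alpha}$ with $0<\alpha<1$.

\section*{Appendix}

We evaluate \eqref{eq:dual} for the uniform distribution on the $17$ values of Saaty's scale. Here
\[
\mu=\frac1{17}\Big(45+\frac12+\frac13+\dots+\frac19\Big)\approx2.75465 .
\]
Let $\Psi_t(\theta)=\sum_{x\ge t}e^{\theta(\mu t-x)}$, where $x$ runs over the scale. Then $17e^{-\Lambda}=\max_t\min_{\theta\ge0}\Psi_t(\theta)$.

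The convex function $\Psi_{1/9}$ has minimum $\approx9.486$, attained at $\theta\approx1.11$. Every other value of $t$ gives less. For $t\ge2$ we have $\Psi_t(0)\le8$, and for the remaining values it is enough to take $\theta=1$:
\begin{center}
\begin{tabular}{c|cccccccc}
$t$&$1/8$&$1/7$&$1/6$&$1/5$&$1/4$&$1/3$&$1/2$&$1$\\\hline
$\Psi_t(1)$&8.61&7.73&6.88&6.08&5.34&4.77&4.71&9.14
\end{tabular}
\end{center}
Therefore $e^{-\Lambda}\approx9.486/17\approx0.558$. The optimal measure in \eqref{eq:rate} gives the value $x$ a probability approximately proportional to $e^{-1.11x}$. The exceptional row thus belongs to an item that loses most of its comparisons.

\end{document}
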